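# Sharp memory–sample bounds for noiseless regression with bounded-density entries or quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming learner estimates a uniformly random unit vector in $\mathbb R^d$, to angle $0<\epsilon\le1/10$, from exact linear equations. The coefficients are independent and have a fixed bounded density with mean zero and variance one. We prove that $o(d^2)$ bits of memory and constant success probability require $(2-o(1))\,d\ln(1/\sin\epsilon)$ equations, uniformly in $\epsilon$. For Gaussian coefficients, the same bound holds for $o(d^2)$ qubits assisted by unlimited prior entanglement. The Kaczmarz iteration attains the coefficient $2$ with $O(d\ln(d/\epsilon))$ bits. For each such density and any number $M$ of entanglement-assisted qubits, success probability $2/3$ requires $\Omega\big(d\ln(1/\epsilon)/(1+M/d^2)\big)$ equations.

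## 1 Introduction

The Kaczmarz iteration keeps one vector and projects it onto each new equation. On random equations in dimension $d$, it divides its error by $e$ about every $2d$ steps. A learner that could store the equations would need only $d$ of them. We ask whether a subquadratic memory can improve on projection at all, either by exploiting non-Gaussian coefficients or by storing quantum states.

**Definition 1.1 (Classical and quantum streams).** Fix a bounded probability density $p$ on $\mathbb R$ with mean zero and variance one. For integers $d\ge2$ and $M,T\ge0$, and for $0<\epsilon\le1/10$, put
$$L=\ln(1/\sin\epsilon),\qquad W=(T+2)2^M.$$
The rows $x_1,\dots,x_T\in\mathbb R^d$ have independent entries of density $p$. At signal $s\in S^{d-1}$, the labels are $y_t=\langle x_t,s\rangle$.

A *learner* has a memory $\mathcal H=\mathbb C^W$ and auxiliary registers $\mathcal R_1,\dots,\mathcal R_{T+1}$ of arbitrary finite dimensions. These start in any joint state chosen independently of the signal and rows. At step $t$ the learner applies a quantum channel from $\mathcal H\otimes\mathcal R_t$ to $\mathcal H$, which is a Borel function of $(t,x_t,y_t)$. It finally measures $\mathcal H\otimes\mathcal R_{T+1}$ and obtains $\hat s\in S^{d-1}$. It *succeeds* if $\arccos\langle\hat s,s\rangle\le\epsilon$. An independent random seed may select the rules, provided the experiment is jointly measurable.

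The learner is *classical* if it has no auxiliary registers and its channels and output rule are Markov kernels on the $W$ basis states. Unless stated otherwise, success probability is averaged over an independent uniform signal.

The factor $T+2$ lets a learner with $M$ bits or qubits freeze its state and record a stopping index. The auxiliary registers allow arbitrary prior entanglement among all the steps.

**Theorem 1.2 (Sharp precision bound).** Fix $p$, constants $\eta,\delta\in(0,1)$, and a sequence $M(d)=o(d^2)$. For all sufficiently large $d$, uniformly in $0<\epsilon\le1/10$, the following holds. Suppose that

* (a) the learner is classical, or
* (b) $p$ is the standard Gaussian density.

If the success probability is at least $\delta$, then
$$T\ge(2-\eta)\,d\ln(1/\sin\epsilon).\tag{1}$$

**Theorem 1.3 (Every memory size).** For each $p$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$ and all $M$ and $\epsilon$, every learner with success probability at least $2/3$ satisfies
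$$T\ge c\,d\Big(1+\frac{L}{1+M/d^2}\Big).$$

**Corollary 1.4 (Optimal sample count).** There is an absolute $C$ with the following property. In either case of Theorem 1.2, suppose that $Cd\ln(d/\epsilon)\le M=o(d^2)$. Then the least horizon that gives success probability $2/3$ at every signal is $(2+o(1))dL$.

*Proof.* A guarantee at every signal holds on average, so (1) applies. Proposition 6.1 gives the upper bound. ∎

For quantum memory together with non-Gaussian entries, we prove only Theorem 1.3. Discrete entries are not covered. Isotropy alone would not suffice: random signed coordinate rows reveal $s$ in $O(d\ln d)$ samples with $O(d\ln(d/\epsilon))$ bits.

### Earlier bounds and borrowed ideas

Raz [12] proved that parity learning needs quadratic memory or exponentially many samples. For Gaussian regression with very small noise, Sharan, Sidford, and Valiant [14] obtained $\Omega(d\log\log(1/\epsilon))$ samples at small $\epsilon$ with $d^2/4$ bits.

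The closest work is OpenAI's subsphere paper [10]. It proves $T\ge2^{-16}d\log_2(1/\epsilon)$ for Gaussian rows, $o(d^2)$ classical bits, and success probability $2/3$. A companion paper [11] gives $\Omega_A(d\log(1/\epsilon))$ for $Ad^2$ bits. After the measurability reduction in [10, Lemma 2.1], the learners of [10] satisfy Definition 1.1. Theorem 1.2 raises the coefficient $2^{-16}$ to the optimal $2\ln2-o(1)$, and it removes either the Gaussian or the classical hypothesis.

For parity learning, quantum memory was treated by Liu, Raz, and Zhan [8] and by Hamoudi, Magniez, Vidick, and Wu [5]. Their results concern equations over $\mathbb F_2$.

From [10] we take the affine subsphere tests, their radius weights, the loss of two dimensions per block, and the reductions in Lemma 5.1. Bounding a maximum over states by a high moment follows [10, 14]. The Fourier bound in Section 3 follows Ball [1] and Rudelson and Vershynin [13], and its deletion step resembles the outlier removal of Dunagan and Vempala [2]. Section 4 is in the spirit of compressed oracles [16, 4] and of Liu's use of moments against quantum advice [7].

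### Residual subspheres with perturbed centers

Write $S(H)$ for the unit sphere of a Euclidean space $H$, and $\sigma_H$ for its uniform law. A *test of dimension* $D$ is a sphere
$$z+rS(H),\qquad \dim H=D,\quad z\perp H,\quad r>0,\quad \|z\|^2+r^2=1.$$
A block of rows cuts a test down to a residual sphere. The proof in [10] conditions on the center of that sphere and then uses rotation invariance of the rows. In Section 2 we perturb the center so that it has a density. At negligible cost it can then be treated as a fixed vector, and the rows keep their original law.

### Route to the precision bounds

It remains to bound a high moment of a continuation's average over the kernel of the block. For (1), the loss in this bound must be small compared with the effect of the shrinking radius. Section 3 achieves this for scalar continuations and general entries.

Quantum continuations are positive matrices. Products of positive matrices need not be positive, so the factors of a moment cannot be bounded one at a time. Section 4 instead decomposes Gaussian space into representations of a unitary group and reduces the moment to a scalar sum over interlacing partitions. Section 5 iterates the block estimate, and Section 6 gives the matching learner.

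## 2 Continuations and perturbed residual spheres

Throughout, $b\ge1$ is the block length. The radius exponent $a$ and the moment order $h$ are positive even integers. Matrix norms are operator norms, and "positive" means positive semidefinite.

### 2.1 Spherical coordinates

Let $\kappa_n$ be the volume of the unit ball in $\mathbb R^n$. Suppose $\omega\sim\sigma_H$, $\dim H=D$, and $R\subset H$ has dimension $b<D$. Put $u=P_R\omega$ and $\tau=1-\|u\|^2$. We use the following standard facts (see [10, Section 2.2]).

The density of $u$ on the unit ball of $R$ is
$$\frac{(D-b)\kappa_{D-b}}{D\kappa_D}\,\tau^{(D-b-2)/2}.\tag{2}$$
Given $u$, the remainder is uniform on $\sqrt\tau\,S(H\cap R^\perp)$. Also $\tau\sim\mathrm{Beta}((D-b)/2,b/2)$, so for integers $k\ge0$ with $2k<D-b$,
$$\mathbb E\tau^{-k}=\prod_{j=1}^k\frac{D-2j}{D-b-2j}\le\exp\frac{kb}{D-b-2k}.\tag{3}$$
The length $\chi_n$ of a standard Gaussian vector in $\mathbb R^n$ satisfies $\mathbb E\chi_n^{-2k}=\prod_{j=1}^k(n-2j)^{-1}$ for $2k<n$.

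### 2.2 Continuation operators

Fix the seed. All bounds below are uniform in it, so they can be averaged afterward. Append ignored samples to obtain $J=\lceil T/b\rceil$ full blocks.

Call a block $X$ *regular* if the product of its row lengths is at most $d^{1+b/2}$, and let $\mathbf 1_{\rm reg}$ indicate this event. The squared product has mean $d^b$, so a block is irregular with probability at most $d^{-2}$.

Start the learner after $i$ blocks in an arbitrary state $\rho$ of its memory and unused registers. At signal $s$, the probability that all remaining blocks are regular and the output succeeds has the form $\operatorname{tr}\rho\,G_i(s)$. Here $G_i$ is Borel and $0\le G_i(s)\le\mathrm{Id}$. For a classical learner it is diagonal. Define
$$\mathcal B_D(G)=\sup r^a\Big\|\int G(z+r\omega)\,d\sigma_H(\omega)\Big\|,$$
where the supremum runs over tests of dimension $D$. Then
$$\mathbb P(\text{success})\le\mathcal B_d(G_0)+J/d^2.\tag{4}$$

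**Lemma 2.1 (Terminal bound).** On a test of dimension $D\ge2$ and radius $r$, a fixed output succeeds with probability at most $(\sin\epsilon/r)^{D-1}$. Hence $\mathcal B_D(G_J)\le e^{-aL}$ when $D>a$.

*Proof.* The successful signals lie in the ball of radius $\sin\epsilon$ about $(\cos\epsilon)\hat s$. Inside $z+H$, intersect this ball with the solid ball bounded by the test. The successful part of the test lies on the boundary of that convex intersection. Monotonicity of surface area for convex sets gives the first claim.

Integrating against the final measurement bounds the mean of $G_J$ by $\min\{1,(\sin\epsilon/r)^{D-1}\}\,\mathrm{Id}\le(\sin\epsilon/r)^a\,\mathrm{Id}$. ∎

The memory size enters through one standard inequality. If a state $\rho$ on $\mathcal H\otimes\mathcal R$ has marginal $\rho_{\mathcal R}$, then
$$\rho\le\Theta:=W\,\mathrm{Id}\otimes\rho_{\mathcal R},\qquad\operatorname{tr}\Theta=W^2.\tag{5}$$
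Indeed, the average of the conjugates of $\rho$ by the $W^2$ Weyl unitaries on $\mathcal H$ is $W^{-1}\mathrm{Id}\otimes\rho_{\mathcal R}$, and one of these conjugates is $\rho$.

For positive $\Theta$ of trace $W^2$ and positive $F$, let $[F]_\Theta$ be the maximum of $\operatorname{tr}\rho F$ over states $\rho\le\Theta$. This functional is convex and positively homogeneous. Jensen's inequality for the spectral measure of $F$ gives
$$[F]_\Theta\le\|F\|,\qquad [F]_\Theta^h\le\operatorname{tr}\Theta F^h.\tag{6}$$

### 2.3 The cost of one block

Let $E\subset\mathbb R^d$ have dimension $N$. A *latitude* of radius $\varrho\in(0,1]$ is a sphere $\sqrt{1-\varrho^2}\,e+\varrho S(E\cap e^\perp)$ with $e\in S(E)$. A bounded Borel function $f$ from $S(E)$ to positive matrices is *admissible* if its mean on every latitude of radius $\varrho$ has norm at most $\varrho^{-a}$.

For a subspace $V\subset E$, write $F(V)=\int f\,d\sigma_V$. Define
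$$\Lambda_N=\sup_{E,f,\Theta}\Big(\mathbb E_X\,\mathbf 1_{\rm reg}\,[F(E\cap\ker X)]_\Theta^h\Big)^{1/h},$$
where $f$ is admissible and the matrices have any size. Let $\Lambda_N^{\rm diag}$ be the same supremum restricted to diagonal $f$.

**Proposition 2.2 (Block estimate).** If $b+2a+2<D\le d$, then
$$\mathcal B_D(G_i)\le2d^{d/(2h)}\exp\Big(\frac{(a+1)b}{2(D-b-2a-2)}\Big)\Lambda_{D-1}\,\mathcal B_{D-2}(G_{i+1}).\tag{7}$$
For a classical learner, $\Lambda^{\rm diag}_{D-1}$ may replace $\Lambda_{D-1}$.

*Proof.* Fix a test, an input state $\rho$, and a number $B>\mathcal B_{D-2}(G_{i+1})$. Let $\rho_{X,y}$ be the state after a block with data $(X,y)$. The block does not touch the later registers, so (5) gives a single $\Theta$ that dominates every $\rho_{X,y}$.

Draw $s=z+r\omega$ uniformly on the test, independently of $X$. The space $K=H\cap\ker X$ has dimension $D-b$ almost surely. Let $u$ be the projection of $\omega$ onto $H\cap K^\perp$, and let $\tau=1-\|u\|^2$. Given $(X,u)$, the labels are fixed and $\omega-u$ is uniform on $\sqrt\tau\,S(K)$.

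Draw $w$ uniformly from the ball of radius $\sqrt{\tau/d}$ in $K$, and put $\theta=u+w$. Then $1-\|\theta\|^2\ge(1-1/d)\tau$. Next draw $v$ uniformly on $S(K\cap\theta^\perp)$. The vector $w+\sqrt{1-\|\theta\|^2}\,v$ has length $\sqrt\tau$ and an $O(K)$-invariant law. It may therefore replace $\omega-u$.

For any $\theta\in H$ with $0<\|\theta\|<1$, set
$$E_\theta=H\cap\theta^\perp,\qquad r_\theta=r\sqrt{1-\|\theta\|^2},\qquad f_\theta(v)=B^{-1}r_\theta^a\,G_{i+1}(z+r\theta+r_\theta v).$$
A latitude of radius $\varrho$ in $S(E_\theta)$ maps onto a test of dimension $D-2$ and radius $r_\theta\varrho$. Thus $f_\theta$ is admissible. Put $\Xi(\theta,X)=\mathbf 1_{\rm reg}[F_\theta(E_\theta\cap\ker X)]_\Theta$. Since $(1-1/d)^{-a/2}\le2$,
$$r^a\,\mathbb E\big[\mathbf 1_{\rm reg}\operatorname{tr}\rho_{X,Xs}G_{i+1}(s)\big]\le2B\,\mathbb E[\tau^{-a/2}\Xi]\le2B\,(\mathbb E\tau^{-a-1})^{1/2}(\mathbb E[\tau\,\Xi^h])^{1/h}.$$
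The last step applies Cauchy–Schwarz to $\tau^{-a/2-1/h}\cdot\tau^{1/h}\Xi$ and uses $h\ge2$.

Given $X$, the density of $\theta$ is at most (2) times $(d/\tau)^{(D-b)/2}/\kappa_{D-b}$. This is at most $d^{d/2}/(\tau\kappa_D)$. Hence
$$\mathbb E[\tau\,\Xi^h]\le\frac{d^{d/2}}{\kappa_D}\int_{\theta\in H,\ \|\theta\|<1}\mathbb E_X\,\Xi(\theta,X)^h\,d\theta\le d^{d/2}\Lambda_{D-1}^h.$$
Apply (3), maximize over $\rho$ and the test, and let $B$ decrease to $\mathcal B_{D-2}(G_{i+1})$. For a classical learner each $f_\theta$ is diagonal. ∎

## 3 Kernels of rows with independent entries

We compare a random subspace of the kernel with a uniform subspace. The comparison is controlled by the marginal densities of one row.

### 3.1 Marginal densities

For a $q$-dimensional $V\subset\mathbb R^d$, let $p_V$ be the density of the projection of a row onto $V$. Put
$$\mathfrak m(V)=(2\pi)^{q/2}\|p_V\|_\infty.$$
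This equals one for Gaussian entries. For $I\subset\{1,\dots,d\}$, let $\delta_I(V)$ be the factor by which deleting the coordinates in $I$ multiplies volume on $V$.

We use the geometric Brascamp–Lieb inequality [1]. If unit vectors $u_j\in\mathbb R^q$ and weights $c_j>0$ satisfy $\sum c_ju_ju_j^{\mathsf T}=\mathrm{Id}$, then for measurable $g_j\ge0$,
$$\int\prod_jg_j(\langle u_j,\xi\rangle)^{c_j}\,d\xi\le\prod_j\Big(\int g_j\Big)^{c_j}.$$

**Lemma 3.1 (Marginals).** There is $C_p\ge2$ such that $\mathfrak m(V)\le(C_pd/q)^{q/2}$. Moreover, for each $\gamma>0$ there is $c_0=c_0(p,\gamma)>0$ such that every $V$ has a set $I$ with
$$|I|\le\Big\lceil\frac q{c_0}\ln\frac{C_pd}q\Big\rceil,\qquad\mathfrak m(V)\le e^{\gamma q}/\delta_I(V).$$

*Proof.* Let $Q$ be a $d\times q$ matrix whose columns are an orthonormal basis of $V$, and let $Q_j\in\mathbb R^q$ be its rows. By Cauchy–Binet, some $q\times q$ minor has absolute value at least $\binom dq^{-1/2}$. Conditioning on the other $d-q$ entries of the random row gives $\|p_V\|_\infty\le\|p\|_\infty^q\binom dq^{1/2}$. This proves the first claim.

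Let $\hat p$ be the characteristic function of $p$. It satisfies $|\hat p(t)|=1-t^2/2+o(t^2)$ at zero. It lies in $L^2$, and its modulus is bounded away from one outside any neighborhood of zero. Splitting the integral at such a neighborhood gives
$$\limsup_{c\downarrow0}\int|\hat p(\sqrt c\,t)|^{1/c}\,dt\le\sqrt{2\pi}.$$
Choose $c_0$ so that the integral is at most $e^\gamma\sqrt{2\pi}$ for $0<c\le c_0$.

Put $\Sigma_I=\sum_{j\notin I}Q_jQ_j^{\mathsf T}$, so that $\delta_I(V)^2=\det\Sigma_I$. Start with $I=\emptyset$. While some $j\notin I$ has $c_j:=Q_j^{\mathsf T}\Sigma_I^{-1}Q_j>c_0$, add it to $I$. Each addition multiplies $\det\Sigma_I$ by $1-c_j\le e^{-c_0}$. If the determinant vanishes or $|I|$ reaches the stated bound, then $1/\delta_I(V)\ge(C_pd/q)^{q/2}$, and we are done.

Otherwise the process stops with all $c_j\le c_0$. Discard the indices with $c_j=0$ and write $\Sigma_I^{-1/2}Q_j=\sqrt{c_j}\,u_j$. Then $\sum c_ju_ju_j^{\mathsf T}=\mathrm{Id}$ and $\sum c_j=q$. Fourier inversion and the Brascamp–Lieb inequality give
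$$\|p_V\|_\infty\le\frac{(2\pi)^{-q}}{\delta_I(V)}\int\prod_{j\notin I}|\hat p(\sqrt{c_j}\langle u_j,\xi\rangle)|\,d\xi\le\frac{(2\pi)^{-q/2}e^{\gamma q}}{\delta_I(V)}.\qquad∎$$

The next lemma is a form of the Blaschke–Petkantschin formula. Two classical densities are needed below [9, Chapters 3 and 5]. The Gram matrix $\Sigma$ of $k$ independent standard Gaussian vectors in dimension $n\ge k$ has density proportional to $(\det\Sigma)^{(n-k-1)/2}e^{-\operatorname{tr}\Sigma/2}$. For independent uniform unit vectors, its off-diagonal entries have density proportional to $(\det\Sigma)^{(n-k-1)/2}$. We write $\operatorname{vol}=\sqrt{\det\Sigma}$.

**Lemma 3.2 (A subspace of the kernel).** Let $\dim E=N$, and let $q<N-b$ be positive and even. Given $X$, draw $V$ uniformly among the $q$-subspaces of $E\cap\ker X$. For Borel $\phi\ge0$,
$$\mathbb E[\mathbf 1_{\rm reg}\phi(V)]\le d^q\Big(\frac d{N-b-q}\Big)^{qb/2}\int\phi(V)\,\mathfrak m(V)^b\,dV,$$
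where $dV$ is the uniform law on $q$-subspaces of $E$.

*Proof.* Let $X_E$ consist of the rows projected onto $E$. First suppose the rows are Gaussian. Weight the law of $(V,X_E)$ by $\operatorname{vol}(X_E)^{-q}$ and normalize. The Gram matrix now has the Gaussian Gram density for dimension $N-q$. The weighted law is $O(E)$-invariant, and $O(E)$ is transitive on the pairs with a given nonsingular Gram matrix. So, under the weighted law, $V$ is uniform and the full rows are independent standard Gaussians in $V^\perp\subset\mathbb R^d$.

Inserting the likelihood ratio of the true rows gives
$$\mathbb E[\phi(V)\operatorname{vol}(X_E)^{-q}]=\Big(\prod_{i=0}^{b-1}\mathbb E\chi_{N-i}^{-q}\Big)\int\phi(V)\Big((2\pi)^{q/2}\int_{V^\perp}p^{\otimes d}\Big)^b\,dV.$$
The product is at most $(N-b-q)^{-qb/2}$. On regular blocks, Hadamard's inequality gives $\operatorname{vol}(X_E)\le d^{1+b/2}$.

It remains to check that $\int_{V^\perp}p^{\otimes d}\le\|p_V\|_\infty$ for almost every $V$. Convolve $p$ with a narrow Gaussian. The integral over $V^\perp$ then becomes a Gaussian average of $p_V$, so it obeys the bound. Almost every $V$ contains no coordinate vector. For such $V$ the smoothed products converge almost everywhere on $V^\perp$, and Fatou's lemma applies. ∎

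### 3.2 Scalar moments

**Lemma 3.3 (Tubes from latitudes).** Let $f$ be scalar and admissible on $S(E)$. Suppose $j\ge2$ and $a+b+j\le(N-1)/2$. Every $U\subset E$ of dimension at most $j$ satisfies
$$\int f(v)\operatorname{dist}(v,U)^{-b}\,d\sigma_E(v)\le2j(ed/j)^{j/2}.$$

*Proof.* Enlarge $U$ to dimension $j$. Let $\varrho=\operatorname{dist}(v,U)>0$, and choose $u_0\in S(U)$ with $P_Uv=\sqrt{1-\varrho^2}\,u_0$. For $u\sim\sigma_U$,
$$1-\langle v,u\rangle^2\le\varrho^2+Y,\qquad Y=1-\langle u_0,u\rangle^2\sim\mathrm{Beta}\big(\tfrac{j-1}2,\tfrac12\big).$$
The beta function satisfies $\frac{j-1}2\mathrm B(\frac{j-1}2,\frac12)\le\sqrt{\pi j/2}\le j$. Hence $\mathbb P(Y\le y)\ge y^{(j-1)/2}/j$ for $y\le1$. Restricting to $Y\le\varrho^2j/d$ gives
$$\varrho^{-b}\le j(ed/j)^{j/2}\int(1-\langle v,u\rangle^2)^{-(b+j-1)/2}\,d\sigma_U(u).$$
Multiply by $f(v)$, and for fixed $u$ integrate $v$ over the latitudes about $u$. Admissibility bounds this $v$-integral by $\int(1-\langle v,u\rangle^2)^{-(a+b+j-1)/2}\,d\sigma_E(v)$. By (3) in codimension one, with the exponent rounded up, it is at most $e^{1/2}<2$. ∎

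**Proposition 3.4 (Classical kernel bound).** Fix $0<\alpha,\beta\le1/100$, and put $a=2\lfloor\alpha d/2\rfloor$ and $b=\lfloor\beta d\rfloor$. If $N=d-o(d)$, $h=o(d)$, and $h\to\infty$, then
$$\Lambda_N^{\rm diag}\le W^{2/h}\exp(\beta^2d+o(d)).$$

*Proof.* By (6), it suffices to show that $(\mathbb E\mathbf 1_{\rm reg}F(K)^h)^{1/h}\le\exp(\beta^2d+o(d))$ for scalar admissible $f$, where $K=E\cap\ker X$.

Expand the moment using independent directions $v_1,\dots,v_h\sim\sigma_K$. Their span $V$ is a uniform $h$-subspace of $K$. By $O(K)$-invariance, their law given $(X,V)$ depends only on $V$. Apply Lemma 3.2 with $\phi(V)=\mathbb E[\prod_if(v_i)\mid V]$.

When $V$ is uniform in $E$, the directions have an $O(E)$-invariant law with the Gram density for dimension $N-b$. Their density relative to $\sigma_E^{\otimes h}$ is therefore $c\operatorname{vol}(v_1,\dots,v_h)^{-b}$. Here $c\le1$, because $\operatorname{vol}\le1$.

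Apply Lemma 3.1 with $q=h$ and $\gamma=\beta/4$. Its bound on $|I|$ is a number $k=o(d)$. For each such $I$,
$$\delta_I(V)\operatorname{vol}(v_1,\dots,v_h)=\prod_i\operatorname{dist}\big(v_i,\ \mathbb R^I+\operatorname{span}(v_1,\dots,v_{i-1})\big).$$
Replacing $\mathbb R^I$ by its projection onto $E$ can only decrease these distances. Integrate $v_h,\dots,v_1$ in this order, using Lemma 3.3 with $j=k+h$. Summing over at most $2^d$ sets $I$ yields
$$\big(\mathbb E\mathbf 1_{\rm reg}F(K)^h\big)^{1/h}\le d\Big(\frac d{N-b-h}\Big)^{b/2}e^{\beta b/4}\,2^{d/h}\cdot2j(ed/j)^{j/2}.$$
Since $j=o(d)$ and $\frac12\ln\frac1{1-\beta}\le\frac34\beta$, the claim follows. ∎

## 4 Matrix moments on a random subspace

The following inequality depends neither on the ambient dimension nor on the size of the matrices. Independence of the matrix size is what permits unlimited entanglement.

**Theorem 4.1 (Matrix moment inequality).** Let $n\ge\max\{16a,32h\}$ be an integer, and put $m=n+h$. Let $G$ be a bounded Borel function from $\mathbb R^N$ to positive matrices on a finite-dimensional space $\mathcal K$. For $Z\sim N(0,\mathrm{Id}_N)$, assume that
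$$\|\mathbb E\,G(z+\varrho Z)\|\le\varrho^{-a}\qquad(z\in\mathbb R^N,\ 0<\varrho\le1).\tag{8}$$
Let $A$ be an $N\times2m$ standard Gaussian matrix, and set $\Phi(A)=\int G(Ag)\,d\sigma_{\mathbb R^{2m}}(g)$. Then
$$\|\mathbb E\,\Phi(A)^h\|^{1/h}\le\Upsilon:=e^{8a^2/n}(32n/a)^{2h}.$$

### 4.1 Fock space and Schur modules

For a complex Hilbert space $U$, let $\mathcal F(U)=\bigoplus_{k\ge0}\mathrm{Sym}^k(\mathbb C^N\otimes U)$. Then $\mathcal F(U\oplus U')=\mathcal F(U)\otimes\mathcal F(U')$, and each unitary $Q$ on $U$ induces a unitary $\widetilde Q$ on $\mathcal F(U)$.

The Wiener chaos isomorphism [6, Chapter 4] identifies $\mathcal F(\mathbb C^{2m})$ with the square-integrable functions of $A$. Under it, $\mathcal F(\mathbb C^j)$ consists of the functions of the first $j$ columns. A real orthogonal $Q$ acts by $\psi(A)\mapsto\psi(AQ)$.

Let $\varepsilon_1,\dots,\varepsilon_{2m}$ be the standard basis. On $\mathcal F(\mathbb C^{2m})\otimes\mathcal K$, let $G_{\varepsilon_1}$ be multiplication by $G(A\varepsilon_1)$. Unitaries fixing $\varepsilon_1$ act only on the factor of the other columns, so they commute with $G_{\varepsilon_1}$. Hence
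$$G_{Q\varepsilon_1}=\widetilde Q\,G_{\varepsilon_1}\widetilde Q^*$$
defines a positive operator $G_g$ for every complex unit vector $g$. For real $g$ it is multiplication by $G(Ag)$.

For every complex subspace $U\subset\mathbb C^{2m}$ not containing $g$,
$$\langle\psi,G_g\psi\rangle\le\operatorname{dist}(g,U)^{-a}\|\psi\|^2\qquad(\psi\in\mathcal F(U)\otimes\mathcal K).\tag{9}$$
To see this, apply a unitary that takes $U$ to some $\mathbb C^j$ and $g$ to a real vector. Then integrate out the last $2m-j$ columns using (8).

We use three standard facts about Schur modules $\mathbb S_\lambda$ [3, Lectures 6 and 15].

* **Cauchy decomposition.** Naturally in $U$, one has $\mathcal F(U)=\bigoplus_\lambda\mathbb S_\lambda(\mathbb C^N)\otimes\mathbb S_\lambda(U)$. The module $\mathbb S_\lambda(U)$ is nonzero exactly when the partition $\lambda$ has at most $\dim U$ rows. The nonzero modules are inequivalent irreducible representations of the unitary group of $U$.
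* **Branching.** Naturally in $U$, one has $\mathbb S_\lambda(\mathbb C\oplus U)=\bigoplus_{\nu\prec\lambda}\mathbb S_\nu(U)$. Here $\nu\prec\lambda$ means $\lambda_1\ge\nu_1\ge\lambda_2\ge\nu_2\ge\cdots$.
* **Dimension formula.** Let $\lambda$ have at most $h\le\ell$ rows, and put $x_i=\lambda_i+h-i$ for $1\le i\le h$. With $\Delta(x)=\prod_{i<j}(x_i-x_j)$,
$$\dim\mathbb S_\lambda(\mathbb C^\ell)=\Delta(x)\prod_{i=1}^h\frac{(x_i+\ell-h)!}{x_i!\,(\ell-i)!}.\tag{10}$$

Put $k=a+h$. For partitions $\nu\prec\lambda$ with at most $h$ rows, define
$$\pi_\ell(\nu|\lambda)=\frac{\dim\mathbb S_\nu(\mathbb C^{\ell-1})}{\dim\mathbb S_\lambda(\mathbb C^\ell)},\qquad B_{\lambda\nu}=\frac{\sqrt{\pi_m(\nu|\lambda)}}{\pi_k(\nu|\lambda)}.$$
Set $B_{\lambda\nu}=0$ when $\nu\not\prec\lambda$.

### 4.2 Reduction to interlacing paths

**Lemma 4.2 (Scalar majorant).** Under the hypotheses of Theorem 4.1,
$$\|\mathbb E\,\Phi(A)^h\|\le2^{h^2}\big((BB^{\mathsf T})^h\big)_{\emptyset\emptyset}.$$

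*Proof.* Split $\mathbb C^{2m}=\mathbb C^m\oplus\mathbb C^m$ using the bases $e_j^\pm=(\varepsilon_j\mp i\varepsilon_{m+j})/\sqrt2$. Then $\varepsilon_1=(e_1^++e_1^-)/\sqrt2$. The operator $G_{\varepsilon_1}$ commutes with the group $U(m-1)\times U(m-1)$ that fixes $e_1^+$ and $e_1^-$. Write $\mathcal M_\lambda=\mathbb S_\lambda(\mathbb C^N)^{\otimes2}\otimes\mathcal K$.

**Diagonal blocks.** Let $\lambda$ have at most $h$ rows. Compress $G_{\varepsilon_1}$ to $\mathcal M_\lambda\otimes\mathbb S_\lambda(\mathbb C^m)^{\otimes2}$. By branching and Schur's lemma, the compression is
$$\bigoplus_{\nu,\nu'\prec\lambda}G^\lambda_{\nu\nu'}\otimes\mathrm{Id},$$
with each $G^\lambda_{\nu\nu'}$ positive on $\mathcal M_\lambda$. We claim that
$$\|G^\lambda_{\nu\nu}\|\le2^h\pi_k(\nu|\lambda)^{-2}.\tag{11}$$

Let $\omega$ be the maximally mixed state on $\mathbb S_\lambda(\mathbb C^k)\subset\mathbb S_\lambda(\mathbb C^m)$, where $\mathbb C^k$ is spanned by the first $k$ basis vectors. Since branching is natural, $\omega$ gives weight $\pi_k(\nu|\lambda)$ to the summand $\nu$. For a unit vector $\xi\in\mathcal M_\lambda$, positivity gives
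$$\pi_k(\nu|\lambda)^2\langle\xi,G^\lambda_{\nu\nu}\xi\rangle\le\operatorname{tr}\big[(\xi\xi^*\otimes\omega\otimes\omega)G_{\varepsilon_1}\big].$$

By Schur's lemma, $\omega$ is also the average of the maximally mixed states on $\mathbb S_\lambda(V)$, over uniform complex $h$-subspaces $V\subset\mathbb C^k$. Use independent subspaces $V,V'$ in the two factors. The resulting state is supported on $\mathcal F(V\oplus V')\otimes\mathcal K$, and
$$\operatorname{dist}(\varepsilon_1,V\oplus V')^2=\tfrac12(\tau+\tau'),\qquad\tau,\tau'\sim\mathrm{Beta}(a,h).$$
By (9) and convexity, the trace is at most
$$\mathbb E\tau^{-a/2}=\prod_{i=0}^{h-1}\frac{a+i}{a/2+i}\le2^h.$$
This proves (11).

**Invariant vectors.** The matrices $Q\oplus\overline Q$, for $Q\in U(m)$, are real orthogonal and act transitively on the real unit sphere. Multiplication by $\Phi$ is thus the average of the conjugates of $G_{\varepsilon_1}$ under this group. It preserves the space $\mathcal I$ of invariant vectors, and
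$$\langle\psi',\Phi\psi\rangle=\langle\psi',G_{\varepsilon_1}\psi\rangle\qquad(\psi,\psi'\in\mathcal I).$$

The representation $Q\mapsto\mathbb S_\lambda(\overline Q)$ is dual to $\mathbb S_\lambda$. Therefore $\mathcal I=\bigoplus_\lambda\mathcal I_\lambda$ with $\mathcal I_\lambda=\mathcal M_\lambda\otimes\iota_\lambda$. Here $\iota_\lambda$ is the unit vector corresponding to the identity endomorphism of $\mathbb S_\lambda(\mathbb C^m)$.

That identity is the sum of the branching projections. So $\psi\in\mathcal I_\lambda$ splits as $\sum_{\nu\prec\lambda}\psi_\nu$, where $\psi_\nu$ has type $(\nu,\nu)$ under $U(m-1)\times U(m-1)$ and
$$\|\psi_\nu\|^2=\pi_m(\nu|\lambda)\|\psi\|^2.$$

Now let $\psi'\in\mathcal I_{\lambda'}$. Since $G_{\varepsilon_1}$ preserves types,
$$\langle\psi',\Phi\psi\rangle=\sum_{\nu\prec\lambda,\ \nu\prec\lambda'}\langle\psi'_\nu,G_{\varepsilon_1}\psi_\nu\rangle.$$
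In particular, $\Phi$ increases the number of rows by at most one. If $\lambda$ and $\lambda'$ have at most $h$ rows, apply Cauchy–Schwarz for the positive operator $G_{\varepsilon_1}$ to each term. By (11),
$$|\langle\psi',\Phi\psi\rangle|\le2^h(BB^{\mathsf T})_{\lambda'\lambda}\|\psi'\|\|\psi\|.$$

Finally, $\mathbb E\Phi^h$ is the compression of $\Phi^h$ to the space $\mathcal I_\emptyset$ of constant functions. Starting there, $h$ applications of $\Phi$ reach only partitions with at most $h$ rows. Iterating the last inequality proves the lemma. ∎

### 4.3 Summing the paths

For $\nu\prec\lambda$, put $x_i=\lambda_i+h-i$ and $y_i=\nu_i+h-i$. Interlacing becomes
$$x_1\ge y_1>x_2\ge y_2>\dots>x_h\ge y_h\ge0.\tag{12}$$
Write $\zeta(x)=1+x/n$.

**Lemma 4.3 (One step).** For $\nu\prec\lambda$,
$$B_{\lambda\nu}\le e^{4a^2/n}\prod_{i=1}^h\frac{3n}a\,\zeta(y_i)\Big(\frac{\zeta(y_i)}{\zeta(x_i)}\Big)^{n/4}.$$

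*Proof.* For $u\in\{a,n\}$, formula (10) gives
$$\pi_{u+h}(\nu|\lambda)=\frac{\Delta(y)}{\Delta(x)}\prod_i\Big[\frac{u+h-i}{y_i+u}\prod_{t=y_i+1}^{x_i}\frac t{t+u}\Big].$$
Consequently,
$$B_{\lambda\nu}^2=\frac{\Delta(x)}{\Delta(y)}\prod_i\Big[\frac{m-i}{y_i+n}\Big(\frac{y_i+a}{k-i}\Big)^2\prod_{t=y_i+1}^{x_i}\frac{(t+a)^2}{t(t+n)}\Big].\tag{13}$$

We first bound the ratio of Vandermonde products. Put $v=n/4$, and define
$$w(x)=\frac{\Gamma(x+n+1)}{\Gamma(x+n+v+1)},\qquad q_j(x)=\prod_{l=1}^j(x+n+l).$$
For $0\le j<h$, the function $R_j(x)=(x+n+v)q_j(x)w(x)$ tends to zero at infinity and satisfies
$$R_j(x)-R_j(x+1)=(v-j-1)q_j(x)w(x).$$

Since $q_j$ is monic of degree $j$, we have $\Delta(x)=\det[q_{h-j}(x_i)]$. Sum $\Delta(x)\prod_iw(x_i)$ over all $x$ satisfying (12), using linearity in each row. Adding the preceding rows to row $i$ turns its range into $x_i\ge y_i$, and the sums telescope:
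$$\sum_x\Delta(x)\prod_iw(x_i)=\Delta(y)\prod_i\frac{(y_i+n+v)\,w(y_i)}{v-i}.$$
All terms on the left are positive. Keeping one of them gives
$$\frac{\Delta(x)}{\Delta(y)}\le\prod_i\Big[\frac{y_i+n+v}{v-i}\prod_{t=y_i+1}^{x_i}\frac{t+n+v}{t+n}\Big].\tag{14}$$

Insert (14) into (13). Because $h\le n/32$, the factors of row $i$ that do not involve $t$ multiply to at most
$$\frac54\cdot\frac{33}7\Big(\frac na\zeta(y_i)\Big)^2\le\Big(\frac{3n}a\zeta(y_i)\Big)^2.$$

Put $c=8a^2/n$. Since $2a\le n/8$, we have $(t+a)^2/t\le(t+n/4)\max\{1,c/t\}$. The factor belonging to $t$ is therefore at most $\max\{1,c/t\}$ times
$$\Big(1+\frac{n/4}{t+n}\Big)\Big(1-\frac{3n/4}{t+n}\Big)\le1-\frac{n/2}{t+n}\le\Big(\frac{t+n-1}{t+n}\Big)^{n/2}.$$
In row $i$ these last factors telescope to $(\zeta(y_i)/\zeta(x_i))^{n/2}$. By (12), each $t$ occurs in at most one row, and $\prod_{t\ge1}\max\{1,c/t\}\le e^c$. Taking square roots finishes the proof. ∎

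*Proof of Theorem 4.1.* Comparison with integrals gives
$$\sum_{x\ge y}\Big(\frac{\zeta(y)}{\zeta(x)}\Big)^{n/4}\zeta(x)^j\le9\,\zeta(y)^{j+1}\qquad(0\le j\le n/8-1),$$
$$\sum_{0\le y\le x}\Big(\frac{\zeta(y)}{\zeta(x)}\Big)^{n/4}\zeta(y)^j\le5\,\zeta(x)^{j+1}\qquad(j\ge0).$$
Let $\mathcal Z_j(\lambda)=\prod_i\zeta(x_i)^j$. Apply Lemma 4.3 twice, keeping only the constraints $x_i\ge y_i$. The sums then factor over the rows. For $0\le j\le n/8-1$ we obtain, entrywise,
$$BB^{\mathsf T}\mathcal Z_j\le e^{8a^2/n}(405n^2/a^2)^h\,\mathcal Z_{j+4}.$$
Use this for $j=0,4,\dots,4(h-1)$, starting from $\mathcal Z_0=1$. Since $\mathcal Z_{4h}(\emptyset)\le(33/32)^{4h^2}$, Lemma 4.2 gives
$$\|\mathbb E\Phi^h\|^{1/h}\le e^{8a^2/n}\big(810\,(33/32)^4\,n^2/a^2\big)^h\le\Upsilon.\qquad∎$$

### 4.4 Return to the kernel

**Proposition 4.4 (Quantum kernel bounds).** Let $n\ge\max\{16a,32h\}$, and suppose $q=2(n+h)<N-b$. For Gaussian entries,
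$$\Lambda_N\le2W^{2/h}\Upsilon.\tag{15}$$
For general $p$,
$$\Lambda_N\le2W^{2/h}\Upsilon\,\Big[d\Big(\frac{C_pd^2}{q(N-b-q)}\Big)^{b/2}\Big]^{q/h}.\tag{16}$$

*Proof.* Let $f$ be admissible on $S(E)$, and identify $E$ with $\mathbb R^N$. For a large constant $R$, put $G(0)=0$ and
$$G(x)=f(x/\|x\|)\,\frac{\min\{\|x\|^{-a},R\}}{\mathbb E\chi_{N-1}^{-a}}.$$
Take $x=z+\varrho Z$. Split $Z$ into a component along a line containing $z$ and a perpendicular component $Z_\perp$. Given the first component and $\|Z_\perp\|$, the direction of $x$ is uniform on a latitude of radius $\varrho\|Z_\perp\|/\|x\|$. Admissibility now gives (8).

The range $V$ of $A$ is a uniform $q$-subspace of $E$. Given $V$, the vector $Ag$ has a uniform direction in $V$ and an independent length $\chi_N$. Thus $\mathbb E[\Phi(A)\mid V]=c_RF(V)$, where $c_R\to\mathbb E\chi_N^{-a}/\mathbb E\chi_{N-1}^{-a}$ as $R\to\infty$. This limit exceeds $1/2$ because $N\ge32a$. Choose $R$ with $c_R\ge1/2$. Convexity, (6), and Theorem 4.1 give
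$$\int[F(V)]_\Theta^h\,dV\le2^h\operatorname{tr}\big(\Theta\,\mathbb E\Phi^h\big)\le W^2(2\Upsilon)^h.$$

The matrix $F(E\cap\ker X)$ is the average of $F(V)$ over the $q$-subspaces $V$ of $E\cap\ker X$. By convexity we may pass to such a random $V$. For Gaussian rows it is uniform, which proves (15). In general, Lemma 3.2 and the first bound of Lemma 3.1 give (16). ∎

## 5 The dimension budget and the precision bounds

Each use of (7) spends two test dimensions. The first bound below shows that a successful short run has few enough blocks.

**Lemma 5.1 (Output and full-data bounds).** If $T\le2dL$ and the success probability is at least $\delta$, then
$$(d-3)L\le2M+2\ln(2d)+\ln(1/\delta).\tag{17}$$
For large $d$, success probability at least $2/3$ requires $T>d/4$.

*Proof.* The marginal on $\mathcal R_{T+1}$ does not depend on the data. By (5), one $\Theta$ of trace $W^2$ dominates the final state at every signal. The cap bound in Lemma 2.1 then gives $\delta\le W^2e^{-(d-1)L}$. Since $T+2\le2de^L$, this proves (17).

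Now suppose $T\le d/4$, and reveal all rows and labels. The squared projection of $s$ onto the row span has mean at most $1/4$. So, with probability at least $1/2$, the residual sphere has radius at least $2^{-1/2}$. Lemma 2.1 bounds the success probability by $1/2+(\sqrt2\sin\epsilon)^{3d/4-1}$, which is less than $2/3$ for large $d$. ∎

Suppose the factor multiplying $\mathcal B_{D-2}(G_{i+1})$ in (7) is at most $e^\Psi$ for $D=d,d-2,\dots,d-2J+2$. Suppose also that $d-2J>a$. Then (4), (7), and Lemma 2.1 give
$$\mathbb P(\text{success})\le\exp(J\Psi-aL)+1/d.\tag{18}$$

*Proof of Theorem 1.2.* Suppose that, along unbounded $d$, there are learners with success probability at least $\delta$ and $T<(2-\eta)dL$.

**Parameters.** By (17), $L=o(d)$, so $\ln W\le M+o(d)$. Fix $0<\alpha,\beta\le1/100$, and set
$$a=2\lfloor\alpha d/2\rfloor,\qquad b=\lfloor\beta d\rfloor,\qquad h=2\big\lceil\sqrt{M+d\ln d}\,\big\rceil.$$
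Then $h\to\infty$, $h=o(d)$, and $(\ln W+d\ln d)/h=o(d)$. Also $J=o(d)$, so all test dimensions are $d-o(d)$, uniformly over the blocks.

**One block.** In case (a), Proposition 3.4 gives $\ln\Lambda^{\rm diag}_{D-1}\le\beta^2d+o(d)$. In case (b), inequality (15) with $n=\lfloor d/4\rfloor$ gives $\ln\Lambda_{D-1}\le32\alpha^2d+o(d)$. We may therefore take
$$\Psi=\frac{\alpha\beta d}2\Big(\frac1{1-\beta-2\alpha}+\vartheta+o(1)\Big),$$
where $\vartheta=2\beta/\alpha$ in case (a) and $\vartheta=64\alpha/\beta$ in case (b).

Choose $\beta=\alpha^2$ in case (a) and $\alpha=\beta^2$ in case (b). If the free parameter is small enough in terms of $\eta$, then $\beta\le\eta/2$ and eventually $\Psi\le(1+\eta/8)\alpha\beta d/2$.

**Conclusion.** Since $L\ge1$,
$$J\le T/b+1\le(2-\eta+\beta+o(1))L/\beta.$$
It follows that
$$J\Psi-aL\le\alpha dL\big[(1+\eta/8)(1-\eta/4)-1+o(1)\big]\le-\alpha\eta dL/10$$
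eventually. By (18), the success probability tends to zero, a contradiction. The accuracies along the sequence were arbitrary, so the dimension threshold is uniform in $\epsilon$. ∎

*Proof of Theorem 1.3.* Put $\mu=M/d^2$. Constants and dimension thresholds in this proof depend only on $p$. Lemma 5.1 gives $T>d/4$, so it suffices to prove $T\ge c\,dL/(1+\mu)$. We may assume that $T\le dL/(200(1+\mu))$.

By (17), $L\le3d(1+\mu)$. Hence $T\le3d^2/200$ and $\ln W\le(1+\mu)d^2$. Set
$$b=n=\lfloor d/8\rfloor,\qquad a=h=2\lfloor n/64\rfloor.$$
Then $J\le9T/d+1\le d/4$, so every test dimension is at least $d/2$. Also $q=2(n+h)\le33d/128$, which gives $N-b-q\ge d/10$ for $N=D-1$.

By (7) and (16), we may take $\Psi=C_1(1+\mu)d$. Now (18) gives $aL\le J\Psi+\ln2$. Since $a\ge d/300$ and $1\le J\le13T/d$, we obtain $L\le C_2(1+\mu)T/d$. ∎

## 6 A matching classical learner

The upper bound is the usual analysis of randomized Kaczmarz projections [15]. We include it to account for rounding and for entries with only two moments.

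**Proposition 6.1 (Rounded projections).** Fix $p$ and $\eta>0$. For all sufficiently large $d$, uniformly in $0<\epsilon\le1/10$, there is a classical learner with $O(d\ln(d/\epsilon))$ bits and horizon $\lceil(2+\eta)dL\rceil$ that succeeds with probability at least $2/3$ at every signal.

*Proof.* Start at $u_0=0$. At each step, project onto the new equation, project onto the unit ball, and round to $\epsilon d^{-3}\mathbb Z^d$. There are at most $(4d^3/\epsilon+1)^d$ states. Output the direction of $u_T$, or any unit vector if $u_T=0$.

If the current error has direction $v$, the first projection multiplies its length by $(1-\xi/d)^{1/2}$, where $\xi=d\langle x,v\rangle^2/\|x\|^2$. The second projection does not increase the error.

The variables $\langle x,v\rangle^2$ have mean one. They are uniformly integrable over $d$ and $v$, because each entry is the sum of a bounded centered variable and a centered variable of small variance. Also $\|x\|^2/d\to1$ in probability. Hence $\mathbb E\min\{\xi,d^{1/4}\}\ge1-o(1)$, uniformly in $v$. For each fixed $k\ge2$ this gives
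$$\mathbb E(1-\xi/d)^{k/2}\le1-(1-o(1))\frac k{2d}.$$

Rounding adds at most $\epsilon d^{-5/2}$ to the error at each step. Minkowski's inequality therefore yields
$$\big(\mathbb E\|u_T-s\|^k\big)^{1/k}\le e^{-(1-o(1))T/(2d)}+3\epsilon d^{-3/2}\le\big(e^{-\eta/4}+o(1)\big)\sin\epsilon.$$
Take $k\ge8/\eta$. By Markov's inequality, $\|u_T-s\|\le\sin\epsilon$ with probability at least $2/3$. On that event the angular error is at most $\epsilon$. ∎
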